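# On a short proof of the sample size estimate for sample average approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Shapiro–Nemirovski sample size estimate for the sample average approximation method. The hypotheses are the original ones: the feasible set is bounded, the integrand has sub-Gaussian increments, and its Hölder constant has a finite exponential moment. The proof applies Markov's inequality to the volume of one random set. It uses no net, covering number, reduced problem or uniform deviation bound. The resulting estimate has the original leading factor, with larger absolute constants under two logarithms. Some correction is unavoidable, since we show that the formula as originally printed is false in general. We also prove that formula verbatim when the accuracy parameter is below an explicit threshold.

**Key words:** stochastic programming, SAA method, Monte Carlo sampling, sample complexity, first moment method.

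## 1 Introduction

An expectation over many random parameters can seldom be computed, whereas sampling these parameters is often easy. It is therefore common to replace the stochastic program

$$\operatorname*{Min}_{x\in X}\big\{f(x):=\mathbb E[F(x,\xi)]\big\} \tag{1.1}$$

by its sample average approximation (SAA)

$$\operatorname*{Min}_{x\in X}\Big\{\hat f_N(x):=\frac1N\sum_{j=1}^N F(x,\xi^j)\Big\}, \tag{1.2}$$

where $\xi^1,\dots,\xi^N$ are independent copies of $\xi$. Throughout, $X\subset\mathbb R^n$ has diameter $D\in(0,\infty)$ in an arbitrary norm $\|\cdot\|$, and each $F(x,\cdot)$ is real valued and integrable. Neither convexity nor existence of minimizers is assumed.

Let $0\le\delta<\varepsilon$ and $\alpha\in(0,1)$, and put $\Delta:=\varepsilon-\delta$. The main theorem of Shapiro and Nemirovski [11, Theorem 1] asserts that, with probability at least $1-\alpha$, all $\delta$-optimal solutions of (1.2) are $\varepsilon$-optimal for (1.1), provided that

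$$N\ge\frac{4\sigma^2}{\Delta^2}\left[n\left(\log D+\gamma^{-1}\log\frac{2L'}{\Delta}\right)+\log\frac{O(1)}{\alpha}\right]\vee\left[\beta^{-1}\log\frac2\alpha\right]. \tag{1.3}$$

Here $O(1)$ is an absolute constant and $\vee$ denotes the maximum. The number $\sigma$ is a sub-Gaussian parameter of the increments of $F$, $\gamma$ is a Hölder exponent, and $L',\beta$ control the random Hölder constant. The precise assumptions are (A1) and (A2) below. We consider two questions.

(i) Does the proof require a discretization of $X$?

(ii) Are the constants in (1.3) correct?

The argument in [11] first treats finite $X$, following Kleywegt, Shapiro and Homem-de-Mello [5]. It then restricts both problems to a net and carries approximate optimality to the net and back (cf. also [10, Section 5.3]). The shortest proof known to us, given in [2, Theorem 5] for a deterministic Lipschitz constant, bounds $\hat f_N-f$, after centering, uniformly by means of a net. Chaining is more elaborate, and gives results for heavier tails [8] or, for a deterministic Lipschitz constant, removes the logarithmic factor [4]. The entropy-free bounds of [6] require convexity.

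In Section 2 we answer question (i) in the negative. Attached to the sample is a set $U\subset\mathbb R^n$ which is unlikely to contain any given point. When the SAA method fails and the sample Hölder constant is at most $L'$, this set contains a whole ball. Computing its expected volume finishes the proof.

The ingredients have a history. Comparing a poor decision with one fixed better decision is taken from [5, 11]. Confining attention to poor decisions goes back at least to Wald [12]. The formula for the expected volume of a random set is classical (Robbins [9]). Integration in place of a union bound is the principle behind PAC-Bayesian bounds [1, 7], and the volume of the near-optimal points around an optimum was exploited by Blum and Kalai [3]. Our contribution is their combination through the set $U$, which works for an arbitrary bounded $X$, even one of volume zero.

As to question (ii), under (A1) and (A2) we obtain (1.3) with $O(1)=2$ and with $D$ and $2L'$ replaced by $3D$ and $4L'$. We do not prove (1.3) verbatim for all data, because in that form it is false: Section 3.2 gives a counterexample for every value of $O(1)$. In Section 3.1 we do prove it verbatim whenever $2L'D^\gamma/\Delta\ge40^{\max\{1,\gamma\}}$. Nothing in Section 3 is needed for the main proof.

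## 2 Sample size estimate by a volume argument

Write $S^\varepsilon:=\{x\in X: f(x)\le\inf_X f+\varepsilon\}$, and define $\hat S_N^\delta$ in the same way from $\hat f_N$. We call the points of $X\setminus S^\varepsilon$ *bad*. Whether a point is bad does not depend on the sample. The assumptions, those of [11], are as follows.

**(A1)** There is $\sigma>0$ such that for all $x,x'\in X$ the variable $Y:=F(x',\xi)-F(x,\xi)$ satisfies $\mathbb E\,e^{t(Y-\mathbb EY)}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

**(A2)** There are $\gamma>0$ and a measurable function $\kappa\ge0$, with $\mathbb E\,e^{t\kappa(\xi)}<\infty$ for $t$ near $0$, such that
$$|F(x',\xi)-F(x,\xi)|\le\kappa(\xi)\|x'-x\|^\gamma\quad\text{for all }x,x'\in X\text{ and all }\xi .$$

Thus $\hat f_N$ is Hölder continuous with constant $\hat\kappa_N:=N^{-1}\sum_j\kappa(\xi^j)$. Fix $L'>L:=\mathbb E[\kappa(\xi)]$ and any $\beta>0$ such that

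$$\operatorname{Prob}(\hat\kappa_N>L')\le e^{-N\beta}\quad\text{for all }N. \tag{2.1}$$

By Markov's inequality one may take $\beta=tL'-\log\mathbb E\,e^{t\kappa(\xi)}=t(L'-L)+o(t)$ with a small $t>0$.

Now let $\theta\in(0,1)$, put $\delta':=\delta+\theta\Delta<\varepsilon$, and define $r>0$ by $L'(2r)^\gamma=\theta\Delta$. With $B(y,r)$ denoting the open ball in $\mathbb R^n$, consider the random set¹⁾

$$U:=\big\{y\in\mathbb R^n:\ B(y,r)\text{ contains a bad point, and all its bad points lie in }\hat S_N^{\delta'}\big\}.$$

*A given point is rarely in $U$.* Fix $y$. If $B(y,r)$ has no bad point, then $y\notin U$. Otherwise take, independently of the sample, a bad $z\in B(y,r)$ and a point $u\in X$ with $f(z)-f(u)>\varepsilon$. If $y\in U$, then $\hat f_N(z)-\hat f_N(u)\le\delta'$, and so

$$W:=[f(z)-f(u)]-[\hat f_N(z)-\hat f_N(u)]>\varepsilon-\delta'.$$

By (A1) and independence, $\mathbb E\,e^{tNW}\le e^{N\sigma^2t^2/2}$. Markov's inequality with $t=(\varepsilon-\delta')/\sigma^2$ gives

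$$\operatorname{Prob}(y\in U)\le q:=\exp\big\{-N(\varepsilon-\delta')^2/(2\sigma^2)\big\}. \tag{2.2}$$

*A failure puts a ball into $U$.* Suppose that $\hat\kappa_N\le L'$ and that some bad point $x$ lies in $\hat S_N^\delta$. Let $y\in B(x,r)$. Then $B(y,r)$ contains $x$. Every $z\in X\cap B(y,r)$ is within $2r$ of $x$, so $\hat f_N(z)\le\hat f_N(x)+\theta\Delta$ and $z\in\hat S_N^{\delta'}$. Hence $B(x,r)\subset U$.

*Comparison of volumes.* Fix $x_0\in X$. Since $U\subset B(x_0,D+r)$, Markov's inequality and Tonelli's theorem yield

$$\operatorname{Prob}\big(\hat S_N^\delta\not\subset S^\varepsilon,\ \hat\kappa_N\le L'\big)\le\frac{\mathbb E[\operatorname{vol}U]}{\operatorname{vol}B(0,r)}=\frac{\int_{B(x_0,D+r)}\operatorname{Prob}(y\in U)\,dy}{\operatorname{vol}B(0,r)}\le\Big(1+\frac Dr\Big)^nq .$$

Substituting the values of $r$ and $q$, we get

$$\operatorname{Prob}\big(\hat S_N^\delta\not\subset S^\varepsilon\big)\le\operatorname{Prob}(\hat\kappa_N>L')+\left[1+2D\Big(\frac{L'}{\theta\Delta}\Big)^{1/\gamma}\right]^n\exp\left\{-\frac{N(1-\theta)^2\Delta^2}{2\sigma^2}\right\}. \tag{2.3}$$

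To read off a sample size, take $\theta=1/4$ and put $R:=D(4L'/\Delta)^{1/\gamma}$. If $R<1$, then $f$ varies on $X$ by at most $LD^\gamma<\varepsilon$, and there are no bad points. If $R\ge1$, the last term of (2.3) is at most $(3R)^n\exp\{-N\Delta^2/(4\sigma^2)\}$. Both terms are then at most $\alpha/2$ as soon as

$$N\ge\frac{4\sigma^2}{\Delta^2}\left[n\left(\log(3D)+\gamma^{-1}\log\frac{4L'}{\Delta}\right)+\log\frac2\alpha\right]\vee\left[\beta^{-1}\log\frac2\alpha\right]. \tag{2.4}$$

This completes the proof of the main result.

**Theorem 1** *Let $X$ have finite diameter $D$, let* (A1) *and* (A2) *hold, and let $L',\beta$ be as in* (2.1)*. Let $0\le\delta<\varepsilon$ and $\alpha\in(0,1)$. Then* (2.3) *holds for all $N\ge1$ and $\theta\in(0,1)$. If $N$ satisfies* (2.4)*, then with probability at least $1-\alpha$ every $\delta$-optimal solution of* (1.2) *is $\varepsilon$-optimal for* (1.1)*.*

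Consider next the case $\gamma=1$, $\kappa\equiv L>0$. Hoeffding's lemma states that a random variable $Y$ with values in $[a,b]$ satisfies $\mathbb E\,e^{t(Y-\mathbb EY)}\le e^{t^2(b-a)^2/8}$. Hence (A1) holds with $\sigma=DL$. The derivation of (2.3) is valid for any $L'>0$, and for $L'=L$ its first term vanishes. Taking $\delta=\varepsilon/2$ and $\theta=1/4$ as before, we get the counterpart of [11, Theorem 2].

**Theorem 2** *Let $X$ have finite diameter $D$, and let every $F(\cdot,\xi)$ be Lipschitz continuous on $X$ with constant $L>0$. If $\varepsilon>0$, $\alpha\in(0,1)$ and*

$$N\ge16\Big(\frac{DL}{\varepsilon}\Big)^2\left[n\log\frac{24DL}{\varepsilon}+\log\frac1\alpha\right], \tag{2.5}$$

*then $\hat S_N^{\varepsilon/2}\subset S^\varepsilon$ with probability at least $1-\alpha$.*

¹⁾ Since $\hat f_N$ is continuous and the balls are open, $\inf_X\hat f_N$ can be computed on a fixed countable dense subset of $X$, and the condition defining $U$ can be tested on a fixed countable dense set of bad points. So the event $\{y\in U\}$ is jointly measurable in $y$ and the sample. Should the event $\{\hat S_N^\delta\not\subset S^\varepsilon\}$ be nonmeasurable, the argument bounds its outer probability.

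## 3 What is saved, and what happens to the constants?

**Observation 1** A proof by discretization constructs a net, bounds its cardinality by a packing argument, and sums a tail bound over it. Here these three steps are replaced by one application of Markov's inequality. The ratio $(1+D/r)^n$ is the one familiar from the packing argument, but no packing is built and no covering estimate is quoted. The only cost is the measurability check in footnote 1.

**Observation 2** The proofs in [2, 11] move both $f$ and $\hat f_N$ between $X$ and the net. They also pass through an intermediate result, either the theorem for finite sets or a uniform deviation bound. In Section 2 the test point $z$ is itself bad, so $f$ is never moved and no intermediate result is needed. The Hölder error is paid only once. This is why the leading factor $4$ comes out with room to spare.

### 3.1 When is the printed formula valid?

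Assume (A1) and (A2), and put $\rho:=2L'D^\gamma/\Delta$. With $O(1)=2$, the first bracket in (1.3) equals $(n/\gamma)\log\rho+\log(2/\alpha)$. Take $\theta=1/14$ and $c:=2(1-\theta)^2=169/98$. If $N$ satisfies (1.3), the last term of (2.3) is at most

$$\left[\frac{1+2(7\rho)^{1/\gamma}}{\rho^{c/\gamma}}\right]^n\Big(\frac\alpha2\Big)^c. \tag{3.1}$$

We have $1+14s\le s^c$ for all $s\ge40$, because $561<40^c$ and $(1+14s)/s^c$ is decreasing. Suppose that $\rho\ge40^{\max\{1,\gamma\}}$. The numerator in (3.1) is at most $(1+14\rho)^{1/\gamma}$ if $\gamma\le1$, and at most $1+14\rho^{1/\gamma}$ if $\gamma\ge1$. In both cases it is at most $\rho^{c/\gamma}$, so (3.1) is at most $\alpha/2$. Together with (2.1), this proves the following.

**Proposition 1** *Under the assumptions of Theorem 1, suppose that $2L'D^\gamma/\Delta\ge40^{\max\{1,\gamma\}}$. Then* (1.3) *with $O(1)=2$ implies that $\hat S_N^\delta\subset S^\varepsilon$ with probability at least $1-\alpha$.*

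For $\gamma=1$ and $\delta=\varepsilon/2$, the condition says that the relative accuracy $\varepsilon/(DL')$ is $10\%$ or finer.

### 3.2 Why can it not be valid in general?

The derivation in [11] does not give the printed constants. For instance, substituting $\varepsilon'=(\varepsilon+\delta)/2$ into formula (2.14) of that paper produces the factor $8$ rather than $4$. The following example shows that no other derivation can give them for all data.

Let $m\ge2000$, $\gamma=1/m$ and $X=[0,1]\cup\{2\}\subset\mathbb R$. Let $\xi$ be uniform on $[0,1]$, and set

$$F(x,\xi):=|x-\xi|^\gamma\ \text{ for }x\in[0,1],\qquad F(2,\xi):=0 .$$

Assumption (A2) holds with $\kappa\equiv1$. We claim that (A1) holds with $\sigma^2=1/(3m)$.

Put $V_x:=1-F(x,\xi)$ for $x\in[0,1]$, and $V_2:=0$. Then $0\le V_x\le1$ and $\operatorname{Prob}(V_x>s)\le2(1-s)^m$ for $s\in[0,1]$. Up to an additive constant, $F(x',\xi)-F(x,\xi)$ equals $A:=V_x-V_{x'}$, and $\operatorname{Prob}(|A|>s)\le4(1-s)^m$. We use the inequalities $1-s\le e^{-s}$ and $1-s\le e^{-2s^2}$, the second of which follows by integrating $1/(1-s)\ge4s$. They give, for integers $k\ge1$,

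$$\mathbb E|A|^k\le\frac{4\,k!}{m^k},\qquad \mathbb E\,e^{2mA^2}=1+\int_0^14ms\,e^{2ms^2}\operatorname{Prob}(|A|>s)\,ds\le1+8m .$$

Let $\Lambda(t):=\log\mathbb E\,e^{t(A-\mathbb EA)}$. For $|t|\le m/2$,

$$\Lambda(t)\le\mathbb E[e^{tA}-1-tA]\le4\sum_{k\ge2}\Big(\frac{|t|}m\Big)^k\le\frac{8t^2}{m^2}\le\frac{t^2}{6m}.$$

For $|t|\ge m/2$, the inequality $tA\le t^2/(8m)+2mA^2$ gives

$$\Lambda(t)\le\frac{t^2}{8m}+\log(1+8m)+\frac{4|t|}m\le\frac{t^2}{8m}+\frac m{192}+\frac{|t|}{96}\le\frac{t^2}{6m}.$$

The claim follows.

Now take $\varepsilon=0.99$, $\delta=0$, $L'=1.01$ and $\alpha=1/2$. Since $\hat\kappa_N\equiv1$, we may take $\beta=2$, and the second term of (1.3) is less than $1$. For any fixed value of $O(1)$, as $m\to\infty$ the first term tends to

$$\frac4{3(0.99)^2}\log\frac{2.02}{0.99}<0.98 .$$

So (1.3) permits $N=1$ when $m$ is large. But $x=\xi^1$ is then an exact solution of (1.2), while $\inf_Xf=0$ and $f(x)\ge1-2/(m+1)>\varepsilon$ for all $x\in[0,1]$. We have shown the following.

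**Proposition 2** *For every value of the constant $O(1)$ there is a problem with $n=1$ and a small Hölder exponent, satisfying* (A1) *and* (A2)*, for which* (1.3) *holds with $\alpha=1/2$ and $N=1$, and yet $\hat S_N^\delta\not\subset S^\varepsilon$ with probability one.*

**Remark 1** The estimate in [11, Theorem 2] is printed as
$$N\ge O(1)(DL/\varepsilon)^2\big[n\log(DL/\varepsilon)+\log(O(1)/\alpha)\big].$$
For $\varepsilon\le DL/2$ its sufficiency follows from (2.5), since $\log(24s)\le6\log s$ for $s\ge2$. For $\varepsilon$ close to $DL$, the constant under the first logarithm in (2.5) cannot be dropped for all norms.

Indeed, take $X=\{0,1\}^n$ with the maximum norm. Let $F(0,\xi)=0$ and $F(x,\xi)=\xi_x$ for $x\ne0$, where the $\xi_x\in\{0,1\}$ are independent and vanish with probability $1/(2n)$. Then $D=L=1$, and for $\varepsilon=1-1/n$ every $x\ne0$ is bad. With $\alpha=1/2$, the printed estimate permits a sample size $N$ independent of $n\ge2$. However, some $x\ne0$ solves (1.2) with probability $1-(1-(2n)^{-N})^{2^n-1}$, which tends to $1$ as $n\to\infty$.
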